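# The Conjugacy Formula for Functions of Singular Values on Arbitrary Operator Ideals

Claude

*Autonomous unpublished manuscript*

Lewis proved that Fenchel conjugation commutes with the singular value map on matrices. We prove this formula on every two-sided ideal of operators on a separable complex Hilbert space. The dual variable may be any linear functional bounded on sets of operators with dominated singular values, so singular functionals such as Dixmier traces are allowed. We obtain the same formula for eigenvalues on the self-adjoint part of any ideal of compact operators. The proofs compare sums of operators with sums of rearranged sequences. This comparison also gives a dimension-free estimate, with the best constant, for infimal convolutions of monotone functions of singular values that need not be convex.

*Keywords:* Fenchel conjugacy, subdifferential, singular value, operator ideal, singular functional, infimal convolution.

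*2020 Mathematics Subject Classification:* Primary: 47L20 49N15, Secondary: 15A42 52B40

## 1. Introduction

Let $\sigma(X)$ denote the singular values of a matrix $X$, in nonincreasing order. Von Neumann [13] showed that the unitarily invariant norms are the composites $f\circ\sigma$ in which $f$ is a norm invariant under permutations and sign changes, and he computed their duals. Lewis [10] extended the computation to every function $f$ with these symmetries:

$$(f\circ\sigma)^*=f^*\circ\sigma. \tag{1.1}$$

Characterizations of the convexity and the subgradients of $f\circ\sigma$ follow from this formula.

The theory has since been carried over to normal decomposition systems [11], to Fan–Theobald–von Neumann systems [7], to self-adjoint operators in the Schatten classes [2], and to spectral decomposition systems in Hilbert space [3]. In each setting the dual variable has a spectrum of its own, and the proof rests on a trace inequality (see also [5]). A general operator ideal, however, can carry nonzero functionals that vanish on all operators of finite rank. Dixmier traces are examples [12]. For such functionals the right-hand side of (1.1) has no evident meaning, yet they are the only subgradients of some natural convex functions. For general ideals, the closest result we know is that of Kalton and Sukochev [8]: every symmetric norm on sequences induces a norm on operators.

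We show that (1.1) holds on every two-sided ideal in $B(\ell^2)$, for every real-linear functional $\Phi$ that is bounded on the sets $\{X\mid\sigma(X)\le\sigma(A)\}$ with $A$ in the ideal. The point is that

$$a\mapsto\sup\{\Phi(X)\mid\sigma(X)=a\}$$

is the restriction of a *linear* functional, which serves as $\sigma(\Phi)$. We prove the same for eigenvalues of compact self-adjoint operators (Theorem 3.3). Formulae for biconjugates and subgradients follow.

Our method also sharpens the theory for matrices. Ky Fan's inequality bounds $\sigma(A_1+\cdots+A_N)$ by a sum of convex combinations of permutations of the vectors $\sigma(A_j)$. We show that averages of just $k$ permutations $y_{j1},\dots,y_{jk}$ of each $\sigma(A_j)$ nearly suffice:

$$\Big(1-\frac1k\Big)\,\sigma(A_1+\cdots+A_N)\ \le\ \sum_{j=1}^N\frac{y_{j1}+\cdots+y_{jk}}{k}\quad\text{componentwise.} \tag{1.2}$$

For every $k$, the factor $1-1/k$ is the best one independent of $N$ and the dimension. This lets us compare infimal convolutions of nonconvex monotone functions (Theorem 4.1), whereas (1.1) sees only their closed convex hulls.

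Several ingredients are borrowed. The matrix analysis behind (1.2) is an inequality of Thompson and Freede [15]. We combine it with the greedy algorithm (cf. [6]) and a version of the forest rounding of Lenstra, Shmoys and Tardos [9]; see [1] for related polymatroid problems. The singular value case of Proposition 3.2 is essentially due to Kalton and Sukochev, and their work could replace ours at that step. The eigenvalue case concerns functions that need not be monotone, and for it we use a two-sided estimate.

## 2. Sums of operators and sums of rearrangements

Throughout, $\mathcal B$ is either $\mathbb C^{m\times n}$ or the algebra $B(\ell^2)$ of bounded operators on complex $\ell^2$. Sequences are real and bounded, and are indexed by $\{1,\dots,\min(m,n)\}$ or by $\mathbb N$ accordingly. Inequalities between them are componentwise. The singular values of $X\in\mathcal B$ are

$$\sigma_i(X)=\sup_{\dim L=i}\ \min\{\|Xv\|\mid v\in L,\ \|v\|=1\}.$$

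We write $\hat x=\sigma(\operatorname{Diag}x)$, so that $\hat x_i=\sup_{|S|=i}\min_{l\in S}|x_l|$.

**Theorem 2.1. (Thompson–Freede)** *Let $A_1,\dots,A_N$ be $n\times n$ matrices. Suppose that the integers $0\le\rho_j(1)\le\dots\le\rho_j(p)$ have sums $\rho(t)=\sum_j\rho_j(t)$ with $p+\rho(p)\le n$. Then*

$$\sum_{t=1}^p\sigma_{t+\rho(t)}\Big(\sum_jA_j\Big)\le\sum_j\sum_{t=1}^p\sigma_{t+\rho_j(t)}(A_j).$$

The inequality is proved in [15] for the eigenvalues of two Hermitian summands. The form above follows by applying it to the matrices $\left(\begin{smallmatrix}0&A_j\\A_j^*&0\end{smallmatrix}\right)$ and using induction on $N$.

Let $\nu:\{1,\dots,n\}\to\mathbb N$ be strictly increasing. Call a permutation $\pi$ of $\{1,\dots,n\}$ *admissible* if $\pi(l)\le\nu(l)$ for all $l$. For a nonincreasing vector $a\in\mathbb R^n_+$, let $\pi a$ have the entry $a_l$ in position $\pi(l)$, and put

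$$Q(a,\nu)=\operatorname{conv}\{\pi a\mid\pi\text{ admissible}\}.$$

Given $w\in\mathbb R^n$, list the positions in order of nonincreasing $w_i$. The *greedy* permutation sends $l=1,2,\dots,n$ in turn to the first unused position in the list that is at most $\nu(l)$. Such a position exists because $\nu(l)\ge l$. We denote the unit vectors by $e_i$.

**Lemma 2.2.** *Let $a,b\in\mathbb R^n_+$ be nonincreasing.*

(a) *If $\pi$ is greedy then $\pi a$ maximizes $\langle w,\cdot\rangle$ over $Q(a,\nu)$.*

(b) $Q(a+b,\nu)=Q(a,\nu)+Q(b,\nu)$.

(c) *Every edge of $Q(a,\nu)$ is parallel to some $e_i-e_{i'}$.*

**Proof.** Suppose that an admissible $\pi'$ first differs from $\pi$ at $l$. Then $\pi(l)=\pi'(l')$ for some $l'>l$. Exchanging $\pi'(l)$ and $\pi'(l')$ preserves admissibility, and changes $\langle w,\pi'a\rangle$ by

$$(a_l-a_{l'})(w_{\pi(l)}-w_{\pi'(l)})\ge0.$$

Repeating this proves (a). Since $\pi$ does not depend on $a$, the two sides of (b) have the same support function.

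The vectors exposing an edge with direction $d$ form a nonempty relatively open subset of $d^\perp$. If $d$ is parallel to no $e_i-e_{i'}$, one such vector $w$ has distinct components. The greedy permutation is then constant near $w$. Hence $\pi a$ maximizes all functionals near $w$, so it is the only maximizer of $w$, a contradiction. □

**Proposition 2.3.** *Let $A_1,\dots,A_N$ be $n\times n$ matrices. Let $\nu_1,\dots,\nu_N$ be strictly increasing, put $\kappa_j(i)=\#\{l\mid\nu_j(l)<i\}$, and suppose that*

$$\sum_j\kappa_j(i)\le i-1\qquad(i=1,\dots,n). \tag{2.1}$$

*Then $\sigma(\sum_jA_j)\le x$ for some $x\in\sum_jQ(\sigma(A_j),\nu_j)$. Equality holds if each $A_j$ is positive semidefinite.*

**Proof.** Write $s=\sigma(\sum_jA_j)$. By separation, it suffices to show for each $w\ge0$ that

$$\langle w,s\rangle\le\sum_j\langle w,\pi_j\sigma(A_j)\rangle,$$

where $\pi_j$ is greedy for $\nu_j$ and the same list is used for every $j$. Now $w$ is a nonnegative combination of indicators of initial segments of the list. So we need only compare the sums of the components over one such segment, $I=\{i_1<\dots<i_p\}$.

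Write the elements of $\pi_j^{-1}(I)$ in increasing order as $t+\rho_j(t)$, for $t=1,\dots,p$. Thus $\rho_j(t)$ counts the indices below $t+\rho_j(t)$ that are placed outside $I$, and it is nondecreasing in $t$. The required inequality follows from Theorem 2.1 once we know that

$$t+\sum_j\rho_j(t)\le i_t. \tag{2.2}$$

Fix $t$. If every $\rho_j(t)$ vanishes, (2.2) is clear. For each $j$ with $\rho_j(t)>0$, let $l$ be the largest index below $t+\rho_j(t)$ placed outside $I$, and let $u_j$ count the indices below $l$ placed in $I$. Then $u_j<t$ and $l=u_j+\rho_j(t)$.

When $l$ was placed, every position of $I$ not exceeding $\nu_j(l)$ was already occupied, by the greedy rule. No position exceeding $\nu_j(l)$ was occupied, since $\nu_j$ is increasing. So exactly $u_j$ elements of $I$ are at most $\nu_j(l)$. Hence $\nu_j(l)<i_{u_j+1}$, which gives

$$u_j+\rho_j(t)=l\le\kappa_j(i_{u_j+1}).$$

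Let $u$ be the largest $u_j$. Summing over these $j$ and using (2.1), we obtain $u+\sum_j\rho_j(t)\le i_{u+1}-1$. Since $i_{u+1}-(u+1)\le i_t-t$, this proves (2.2).

In the semidefinite case, the components of $s$ and those of $x$ both sum to $\sum_j\operatorname{trace}A_j$, so $s=x$. □

The next lemma replaces the summands of $x$ by vertices. Its first step is the usual proof of the Shapley–Folkman lemma, and the rest adapts [9].

**Lemma 2.4.** *Let $Q_1,\dots,Q_M$ be polytopes in the box $\{y\in\mathbb R^n\mid0\le y\le b\}$, with every edge parallel to some $e_i-e_{i'}$. For each $x\in\sum_rQ_r$ there are vertices $y_r$ of $Q_r$ with $|x-\sum_ry_r|\le b$.*

**Proof.** Choose an extreme point $(x_1,\dots,x_M)$ of the polytope of decompositions $x=\sum_rx_r$ with $x_r\in Q_r$. Let $E_r$ be the face of $Q_r$ containing $x_r$ in its relative interior, and let $L_r$ be the subspace parallel to $E_r$. If $d_r\in L_r$ and $\sum_rd_r=0$, then $(x_r\pm\varepsilon d_r)_r$ are decompositions for small $\varepsilon$, so every $d_r$ is zero. Thus the sum of the $L_r$ is direct.

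Choose a basis of each $L_r$ consisting of vectors $e_i-e_{i'}$, and for each basis vector join $i$ to $i'$ by an arc of colour $r$. By linear independence, the resulting graph on $\{1,\dots,n\}$ is a forest. A *block* is a connected component of the subgraph formed by the arcs of one colour.

Vectors in $L_r$ vanish outside the blocks of colour $r$ and sum to zero on each of them. So each edge of $E_r$ changes coordinates in only one block. A vertex of $E_r$ maximizing a linear functional has no improving edge, and therefore also maximizes the part of the functional belonging to each block. Comparing support functions, we see that $E_r$ is the product of its projections onto its blocks, the other coordinates being constant. We may therefore round each block separately.

Root each tree of the forest. The *top* of a block is its node nearest the root. Treat the blocks in order of increasing depth of their tops. For a block $C$ of colour $r$ with top $i$, replace $x_r|_C$ by a vertex of the projection of $E_r$. Choose this vertex to minimize coordinate $i$ if the total change so far in that coordinate is nonnegative, and to maximize it otherwise.

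Any other block through a node $i'\ne i$ of $C$ has top $i'$, so coordinate $i'$ has not been changed before. It now changes by at most $b_{i'}$. The new change in coordinate $i$ has modulus at most $b_i$ and opposes the accumulated change. So the total change stays between $-b$ and $b$ throughout. □

**Theorem 2.5. (Rearrangement Bounds)** *Let $k$ be a positive integer.*

(a) *For $A_1,\dots,A_N\in\mathcal B$ there are sequences $y_{jr}\ge0$ with $\hat y_{jr}\le\sigma(A_j)$ and*

$$(k-1)\,\sigma\Big(\sum_{j=1}^NA_j\Big)\le\sum_{j=1}^N\sum_{r=1}^ky_{jr}.$$

(b) *For $A,B\in\mathcal B$, put $c=\sigma(A)+\sigma(B)$ and $\tilde c_i=c_{\lceil i/2\rceil}$. There are sequences $y_r\ge0$ with $\hat y_r\le c$ and*

$$k\,\sigma(A+B)\le y_1+\dots+y_k+\tilde c.$$

(c) *If $A,B\in B(\ell^2)$ are positive semidefinite, then in* (b) *we can arrange that $\hat y_r=c$ and*

$$|k\,\sigma(A+B)-(y_1+\dots+y_k)|\le\tilde c.$$

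**Proof.** We begin with $n\times n$ matrices. For (a), merge the lists $\sigma(A_j)$ into one nonincreasing list $\mu$, preserving the order within each. Let $\nu_j(l)$ be the place of $\sigma_l(A_j)$ in $\mu$. Then (2.1) holds. Moreover $Q(\sigma(A_j),\nu_j)$ lies in the box with upper corner $b=(\mu_1,\dots,\mu_n)$, because $\sigma_l(A_j)\le\mu_i$ whenever $i\le\nu_j(l)$.

Take $x$ from Proposition 2.3, and apply Lemma 2.4 to $(k-1)x$, using $k-1$ copies of each polytope. We obtain permutations $y_{jr}$ of $\sigma(A_j)$ with

$$(k-1)\,\sigma\Big(\sum_jA_j\Big)\le\sum_j\sum_{r<k}y_{jr}+b.$$

Let $y_{jk}$ agree with $b$ on the range of $\nu_j$ and vanish elsewhere. Then $\hat y_{jk}\le\sigma(A_j)$ and $\sum_jy_{jk}=b$, proving (a).

For (b) and (c), take $\nu_1(l)=\nu_2(l)=2l$. Again (2.1) holds. By Lemma 2.2(b), the point $x$ of Proposition 2.3 lies in $Q(c,\nu_1)$, which is contained in the box with upper corner $\tilde c$. Lemma 2.4, applied to $kx$ and $k$ copies of this polytope, gives the required inequalities with $y_r=\pi_rc$ and $\pi_r(l)\le2l$.

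Rectangular matrices are handled by padding with zeros and then discarding the extra coordinates.

For operators on $\ell^2$, apply the matrix case to the leading $n\times n$ compressions, extending vectors by zeros. Compression does not increase singular values, and the compressions converge strongly. By the max–min definition, their singular values therefore converge from below to those of the operator. Pass to a subsequence along which all the vectors $y$ converge componentwise. The displayed inequalities persist, as do the upper bounds on $\hat y$. In (c) we may also assume that each $\pi_r(l)\in\{1,\dots,2l\}$ is eventually constant. The limit $y_r$ then contains all the entries of $c$ in distinct positions, so $\hat y_r=c$. □

A vector $y$ of finite length with $\hat y\le\sigma(A_j)$ is dominated by a permutation of $\sigma(A_j)$, so part (a) gives (1.2).

## 3. Conjugates and subdifferentials on operator ideals

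Let $J$ be a vector space of sequences such that $x\in J$ and $\hat y\le\hat x$ imply $y\in J$. Put

$$\mathcal J=\{X\in\mathcal B\mid\sigma(X)\in J\}.$$

By Calkin's theorem [4], the sets $\mathcal J$ arising in $B(\ell^2)$ are exactly its two-sided ideals, with $J=\ell^\infty$ giving the whole algebra. We treat two cases together.

**(S)** $\mathcal X=\mathcal J$ and $\gamma=\sigma$.

**(E)** $\mathcal B=B(\ell^2)$, $J\subset c_0$, $\mathcal X$ is the self-adjoint part of $\mathcal J$, and $\gamma$ is the eigenvalue map

$$\lambda(X)=(\sigma_1(X^+),-\sigma_1(X^-),\sigma_2(X^+),-\sigma_2(X^-),\dots),$$

where $X^+$ and $X^-$ are the positive and negative parts of $X$.

Write $\bar x=\gamma(\operatorname{Diag}x)$. In both cases $K=\gamma(\mathcal X)=\{x\in J\mid\bar x=x\}$ is a convex cone. A function $f$ on $J$ is *invariant* if $f(x)=f(\bar x)$ for all $x$. In case (S) this is the absolute symmetry of [10]. The function is *monotone* if $\hat y\le\hat x$ implies $f(y)\le f(x)$.

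A real function on $J$ is *tame* if it is bounded on $\{y\mid\hat y\le\hat x\}$ for each $x\in J$. Tame functions on $\mathcal X$ are defined in the same way, using the sets $\{X\in\mathcal X\mid\sigma(X)\le\hat x\}$. Let $J'$ and $\mathcal X'$ be the spaces of tame real-linear functionals. They contain every real-linear functional continuous for a monotone norm or quasi-norm. We take conjugates and subdifferentials with respect to these spaces. For example, if $F:\mathcal X\to[-\infty,+\infty]$ then

$$F^*(\Phi)=\sup_{X\in\mathcal X}\{\Phi(X)-F(X)\},\qquad F^{**}(X)=\sup_{\Phi\in\mathcal X'}\{\Phi(X)-F^*(\Phi)\},$$

and when $F(X)$ is finite, $\Phi\in\partial F(X)$ means that $F(X)+F^*(\Phi)=\Phi(X)$.

By a *gauge* we mean a real function on $J$ that is sublinear, invariant and tame, and in case (S) also monotone. In case (E) a gauge may take negative values.

**Lemma 3.1.** *For $\Phi\in\mathcal X'$ and $\psi\in J'$, the following functions are gauges:*

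$$h_\Phi(x)=\sup\{\Phi(X)\mid\gamma(X)=\bar x\},\qquad h_\psi(x)=\sup\{\psi(y)\mid\bar y=\bar x\}.$$

**Proof.** Invariance and tameness are immediate.

*Case* (S). Let $\mathcal T$ be the set of linear maps $(Tx)_i=t_ix_{\pi(i)}$, where $|t_i|\le1$ and $\pi$ is injective on the support of $t$. If $\hat y\le\hat x$ and $0<\theta<1$, then:

(i) $|y|\le w$ for some $w$ with $\hat w=\hat x$;

(ii) $\theta y=Tx$ for some $T\in\mathcal T$.

Both statements are clear for finite sequences. Otherwise put $\eta=\lim_i\hat x_i$. The entries of $|y|$ exceeding $\eta$ form a finite or infinite list $\hat y_1,\hat y_2,\dots$. To obtain $w$, put $\hat x_1,\hat x_2,\dots$ in their places. Fill the other places with the unused entries of $\hat x$ if the list is finite, and with $\eta$ if it is infinite. This proves (i).

For (ii) we must match the nonzero entries of $\theta|y|$ with distinct entries of $|x|$ that are at least as large. If $\eta=0$, match them in nonincreasing order. If $\eta>0$, only finitely many entries of $\theta|y|$ are at least $\eta$. These can be matched in nonincreasing order, since at least $l$ entries of $|x|$ exceed $\theta\hat x_l$. Each remaining entry is exceeded by infinitely many entries of $|x|$, so these too can be matched in turn.

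The convex hull of the sign sequences is dense in the unit ball of $\ell^\infty$, and $t\mapsto\psi(tw)$ is a bounded functional there. Hence (i) and (ii) give

$$h_\psi(x)=\sup\{\psi(y)\mid\hat y\le\hat x\}=\sup_{T\in\mathcal T}\psi(Tx).$$

The middle expression is monotone and the last is sublinear.

Next, every $X\in\mathcal B$ equals $V(\operatorname{Diag}y)U$ for some contractions $U,V$ and some $y$ with $\hat y=\sigma(X)$. For matrices this is the singular value decomposition. On $\ell^2$, use the functional calculus to define $S=\max(|X|,\lim_i\sigma_i(X))$. This operator is a scalar plus a compact self-adjoint operator, so it is diagonalizable. Also $\sigma(S)=\sigma(X)$ and $X^*X\le S^2$, which gives the factorization.

Together with (ii), this shows that if $\sigma(X)\le\hat x$ then $\theta X=V(\operatorname{Diag}x)U$ for some contractions $U,V$. Thus

$$h_\Phi(x)\le\sup\{\Phi(X)\mid\sigma(X)\le\hat x\}\le\sup_{\|U\|,\|V\|\le1}\Phi(V(\operatorname{Diag}x)U).$$

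By the Russo–Dye theorem [14], the contractions form the norm-closed convex hull of the unitaries. The last supremum, being that of a bounded real-bilinear form, may therefore be taken over unitaries, so it is at most $h_\Phi(x)$. Equality holds throughout, and $h_\Phi$ is monotone and sublinear.

*Case* (E). We claim that $h_\Phi(x)=\sup_W\Phi(W(\operatorname{Diag}x)W^*)$, where $W$ ranges over the isometries of $\ell^2$. Each operator on the right has eigenvalue sequence $\bar x$. Conversely, any $X$ with $\lambda(X)=\bar x$ and infinite-dimensional kernel has this form.

If the kernel of $X$ is finite-dimensional, fix $\varepsilon>0$. From an orthonormal eigenbasis select distinct vectors $v_1,v_2,\dots$, the $l$th having an eigenvalue of modulus at most $\varepsilon\hat x_l$. Move that eigenvalue from $v_l$ to $v_{2l}$, and give each $v_{2l-1}$ the eigenvalue zero. The new operator has the same eigenvalue sequence and an infinite-dimensional kernel. It differs from $X$ by the difference of two self-adjoint operators with singular values at most $\varepsilon\hat x$. So $\Phi$ changes by $O(\varepsilon)$, and the claim follows.

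Hence $h_\Phi$ is sublinear. The same argument applies to $h_\psi$, with injections of $\mathbb N$ in place of isometries. □

**Proposition 3.2.** *Every gauge $g$ satisfies*

$$g(\gamma(A+B))\le g(\gamma(A)+\gamma(B))\qquad(A,B\in\mathcal X).$$

*In particular, $g\circ\gamma$ is sublinear.*

**Proof.** *Case* (S). In Theorem 2.5(b), $\tilde c$ is the sum of two sequences whose rearrangements are at most $c$. Hence $k\,g(\sigma(A+B))\le(k+2)g(c)$. Divide by $k$ and let $k\to\infty$.

*Case* (E). Define a sublinear function on $J\times J$ by

$$G(u,v)=g(u_1,-v_1,u_2,-v_2,\dots).$$

For $u,v\ge0$ it depends only on $\hat u$ and $\hat v$. Let $P,P'\in\mathcal J$ be positive semidefinite, let $c=\sigma(P)+\sigma(P')$, and let $v\ge0$. By Theorem 2.5(c),

$$k\,G(\sigma(P+P'),v)\le k\,G(c,v)+G(d,0)$$

for some $d$ with $|d|\le\tilde c$. The last term is bounded independently of $k$, by tameness. Therefore

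$$G(\sigma(P+P'),v)\le G(\sigma(P)+\sigma(P'),v). \tag{3.1}$$

The corresponding inequality holds in the second argument.

Abbreviate $G(\sigma(P),\sigma(R))$ to $G[P,R]$. Here $P$ and $R$ are positive semidefinite operators with singular values in $J$, on any separable Hilbert spaces, which we regard as embedded in $\ell^2$. Two standard operations from majorization theory, applied to either argument, cannot increase $G$.

The first deletes the off-diagonal blocks of a $2\times2$ block operator. The result is the average of two unitary conjugates of the operator, so (3.1) applies. The second replaces $P+P'$ by $P\oplus P'$. Indeed, with $D=(P^{1/2}\ \ P'^{1/2})$, the operator $P+P'=DD^*$ has the same singular values as $D^*D$, whose diagonal blocks are $P$ and $P'$.

Now put $P=A^++B^+$, $R=A^-+B^-$ and $X=A+B=P-R$. Let subscripts 1 and 2 denote compression to the spectral subspaces of $X$ for $(0,\infty)$ and $(-\infty,0]$. On these subspaces,

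$$P_1=X^++R_1,\qquad R_2=X^-+P_2.$$

With $Z=R_1\oplus P_2$, inequality (3.1) and the two operations give

$$g(\lambda(A)+\lambda(B))\ge G[P,R]\ge G[P_1\oplus P_2,R_1\oplus R_2]\ge G[X^+\oplus Z,X^-\oplus Z].$$

Choose disjointly supported sequences $x$ and $z$ with $\bar x=\lambda(X)$ and $\bar z=\lambda(Z\oplus(-Z))$. The last quantity equals both $g(x+z)$ and $g(x-z)$. By convexity it is at least $g(x)=g(\lambda(X))$. □

We can now assign singular values, or eigenvalues, to a functional.

**Theorem 3.3. (Conjugacy Formula)** *In either case* (S) *or case* (E)*, for each $\Phi\in\mathcal X'$ there is a linear functional $\gamma(\Phi)\in J'$ such that*

$$\sup\{\Phi(X)\mid\gamma(X)=a\}=\gamma(\Phi)(a)\qquad\text{for all }a\in K, \tag{3.2}$$

*and such that every invariant function $f:J\to[-\infty,+\infty]$ satisfies*

$$(f\circ\gamma)^*(\Phi)=f^*(\gamma(\Phi)).$$

**Proof.** By Lemma 3.1, $h=h_\Phi$ is a gauge. If $\gamma(A)=a$ and $\gamma(B)=b$, then Proposition 3.2 gives

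$$\Phi(A)+\Phi(B)=\Phi(A+B)\le h(\gamma(A+B))\le h(a+b).$$

Taking suprema, $h(a)+h(b)\le h(a+b)$. So the sublinear function $h$ is additive on $K$.

Consequently $\psi(a-b)=h(a)-h(b)$ defines a linear functional on $K-K$, and $\psi\le h$ there by sublinearity. The Hahn–Banach theorem extends $\psi$ to $J$ with $\psi\le h$. The extension is tame, since $-h(-y)\le\psi(y)\le h(y)$.

Put $\gamma(\Phi)=\psi$, so that (3.2) holds. Whenever $\bar y=a$ we have $\psi(y)\le h(y)=h(a)=\psi(a)$, and thus $h_\psi=h_\Phi$. Grouping the terms of each supremum according to $a$, we conclude that

$$(f\circ\gamma)^*(\Phi)=\sup_{a\in K}\{h_\Phi(a)-f(a)\}=\sup_{a\in K}\{h_\psi(a)-f(a)\}=f^*(\psi).\qquad\square$$

Equation (3.2) determines $\gamma(\Phi)$ on the span of $K$, and we fix one extension as in the proof. For matrices, with $\Phi(X)=\operatorname{Re}\operatorname{trace}XY^*$, von Neumann's trace inequality identifies $\sigma(\Phi)$ with $\langle\sigma(Y),\cdot\rangle$. The theorem then reduces to (1.1).

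**Corollary 3.4. (Characterization of Convexity)** *Every invariant $f:J\to[-\infty,+\infty]$ satisfies $(f\circ\gamma)^{**}=f^{**}\circ\gamma$. Moreover, $f\circ\gamma$ is a supremum of tame affine functions if and only if $f$ is.*

**Proof.** Fix $X\in\mathcal X$. For $\Phi\in\mathcal X'$, Theorem 3.3 gives

$$\Phi(X)-(f\circ\gamma)^*(\Phi)\le\gamma(\Phi)(\gamma(X))-f^*(\gamma(\Phi))\le f^{**}(\gamma(X)).$$

Conversely, let $\psi\in J'$. The function $h_\psi\circ\gamma$ is tame, and it is sublinear by Proposition 3.2. The Hahn–Banach theorem provides $\Phi\in\mathcal X'$ with $\Phi\le h_\psi\circ\gamma$ and equality at $X$. Then

$$\Phi(X)\ge\psi(\gamma(X)),\qquad(f\circ\gamma)^*(\Phi)\le\sup_{a\in K}\{h_\psi(a)-f(a)\}=f^*(\psi). \tag{3.3}$$

This proves the opposite inequality. The last assertion follows from the formula in one direction, and by restriction to diagonal operators in the other. □

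**Corollary 3.5. (Characterization of Subgradients)** *Let $f:J\to(-\infty,+\infty]$ be invariant and finite at $\gamma(X)$. Then $\Phi\in\mathcal X'$ lies in $\partial(f\circ\gamma)(X)$ if and only if*

$$\gamma(\Phi)\in\partial f(\gamma(X))\quad\text{and}\quad\Phi(X)=\gamma(\Phi)(\gamma(X)).$$

*Furthermore, $\partial(f\circ\gamma)(X)$ is nonempty if and only if $\partial f(\gamma(X))$ is.*

**Proof.** By Theorem 3.3, $\Phi$ is a subgradient exactly when both inequalities in

$$f(\gamma(X))+f^*(\gamma(\Phi))\ge\gamma(\Phi)(\gamma(X))\ge\Phi(X)$$

are equalities. If $\psi\in\partial f(\gamma(X))$, then the functional $\Phi$ in (3.3) is a subgradient of $f\circ\gamma$ at $X$. □

**Example 3.6.** The weak trace class.

Let $J=\{x\mid\sup_ii\hat x_i<\infty\}$, and consider the gauge

$$f(x)=\limsup_{n\to\infty}\frac1{\log n}\sum_{i=1}^n\hat x_i.$$

The seminorm $f\circ\sigma$ vanishes on operators of finite rank. Its conjugate is therefore $+\infty$ at every nonzero functional of the form $\operatorname{Re}\operatorname{trace}XY^*$, and its biconjugate with respect to such functionals alone is zero. With respect to $\mathcal J'$, the biconjugate is $f\circ\sigma$ itself. Subgradients exist everywhere, all vanish on operators of finite rank, and are described by Corollary 3.5.

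## 4. Infimal convolution without convexity

We remain in case (S). The *infimal convolution* of $f_1,\dots,f_N$ is

$$(f_1\,\square\cdots\square\,f_N)(x)=\inf\Big\{\sum_jf_j(x_j)\ \Big|\ \sum_jx_j=x\Big\}.$$

Conjugation turns this operation into addition. For matrices and finite convex invariant functions, (1.1) therefore yields

$$(f_1\circ\sigma)\,\square\cdots\square\,(f_N\circ\sigma)=(f_1\,\square\cdots\square\,f_N)\circ\sigma. \tag{4.1}$$

To see what survives without convexity, define the *$k$-point envelope*

$$f^{[k]}(x)=\inf\Big\{\frac1k\sum_{r=1}^kf(y_r)\ \Big|\ \frac1k\sum_{r=1}^ky_r=x\Big\}.$$

**Theorem 4.1. (Convolution Bounds)** *Let $f_1,\dots,f_N:J\to(-\infty,+\infty]$ be monotone, and put $F=(f_1\circ\sigma)\,\square\cdots\square\,(f_N\circ\sigma)$. For every positive integer $k$ and every matrix or compact operator $X\in\mathcal J$,*

$$\big(f_1^{[k]}\,\square\cdots\square\,f_N^{[k]}\big)\Big(\big(1-\tfrac1k\big)\sigma(X)\Big)\ \le\ F(X)\ \le\ (f_1\,\square\cdots\square\,f_N)(\sigma(X)).$$

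*For no $k$ can $1-1/k$ be replaced by a larger constant independent of $N$ and the dimension.*

**Proof.** Write $X=V(\operatorname{Diag}\sigma(X))U$ with $U$ and $V$ contractions. If $\sigma(X)=\sum_jx_j$, then the operators $A_j=V(\operatorname{Diag}x_j)U$ sum to $X$ and satisfy $\sigma(A_j)\le\hat x_j$. This gives the upper bound.

Now let $X=\sum_jA_j$ be any decomposition in $\mathcal J$, and take $y_{jr}$ from Theorem 2.5(a). Decrease their entries, keeping them nonnegative, until equality holds there. The sequences $x_j=\frac1k\sum_ry_{jr}$ then sum to $(1-\frac1k)\sigma(X)$, and $f_j^{[k]}(x_j)\le f_j(\sigma(A_j))$ by monotonicity. This gives the lower bound.

Finally, suppose that the lower bound always holds with some $\theta>0$ in place of $1-1/k$. Work in $\mathbb C^{N\times N}$, and let each $f_j$ be $0$ on $\{y\mid\hat y\le e_1\}$ and $+\infty$ elsewhere. Choose linearly independent unit vectors $v_1,\dots,v_N$ so close together that $X=\sum_jv_jv_j^*$ has $\sigma_1(X)\ge N-1$. Then $F(X)=0$, so $k\theta\sigma(X)$ is a sum of $kN$ vectors, each having at most one nonzero entry, of modulus at most one.

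Since $X$ is invertible, at least $N-1$ of these vectors are needed for the coordinates $2,\dots,N$. The first coordinate therefore gives

$$k\theta(N-1)\le kN-(N-1).$$

Letting $N\to\infty$ shows that $\theta\le1-1/k$. □

The same matrices show that (1.2) is sharp. For $k=1$ they show that the envelopes cannot be omitted, even at the cost of an arbitrary positive factor in the argument. On the other hand, a finite convex invariant function of finitely many variables is continuous and monotone, and equals all its envelopes. For such functions, letting $k\to\infty$ recovers (4.1).

Applying the theorem to the functions $f_j(x)=f(Nx)/N$ gives a counterpart of the biconjugate formula in which only finitely many points are averaged.

**Corollary 4.2. (Finite Envelopes)** *If $f:J\to(-\infty,+\infty]$ is monotone and $X\in\mathcal J$ is a matrix or a compact operator, then for all positive integers $k$ and $N$,*

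$$f^{[kN]}\Big(\big(1-\tfrac1k\big)\sigma(X)\Big)\le(f\circ\sigma)^{[N]}(X)\le f^{[N]}(\sigma(X)).$$

## References

[1] É. Bamas, A. Lindermayr, N. Megow, L. Rohwedder and J. Schlöter: Santa Claus meets Makespan and Matroids: Algorithms and Reductions. arXiv:2307.08453, 2023.

[2] J.M. Borwein, J. Read, A.S. Lewis and Q.J. Zhu: Convex spectral functions of compact operators. Journal of Nonlinear and Convex Analysis, 1:17–35, 2000.

[3] H.T. Bùi, M.N. Bùi and C. Clason: Convex analysis in spectral decomposition systems. arXiv:2503.14981, 2025.

[4] J.W. Calkin: Two-sided ideals and congruences in the ring of bounded operators in Hilbert space. Annals of Mathematics, 42:839–873, 1941.

[5] G. Dirr and F. vom Ende: Von Neumann type of trace inequalities for Schatten-class operators. arXiv:1906.00758, 2019.

[6] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In Combinatorial Structures and their Applications, 69–87. Gordon and Breach, New York, 1970.

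[7] M.S. Gowda: Optimizing certain combinations of spectral and linear/distance functions over spectral sets. arXiv:1902.06640, 2019.

[8] N.J. Kalton and F.A. Sukochev: Symmetric norms and spaces of operators. Journal für die reine und angewandte Mathematik, 621:81–121, 2008.

[9] J.K. Lenstra, D.B. Shmoys and É. Tardos: Approximation algorithms for scheduling unrelated parallel machines. Mathematical Programming, 46:259–271, 1990.

[10] A.S. Lewis: The convex analysis of unitarily invariant matrix functions. Journal of Convex Analysis, 2:173–183, 1995.

[11] A.S. Lewis: Group invariance and convex matrix analysis. SIAM Journal on Matrix Analysis and Applications, 17:927–949, 1996.

[12] S. Lord, F. Sukochev and D. Zanin: Singular Traces: Theory and Applications. De Gruyter, Berlin, 2013.

[13] J. von Neumann: Some matrix inequalities and metrization of matric-space. Tomsk University Review, 1:286–300, 1937.

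[14] B. Russo and H.A. Dye: A note on unitary operators in C\*-algebras. Duke Mathematical Journal, 33:413–416, 1966.

[15] R.C. Thompson and L.J. Freede: On the eigenvalues of sums of Hermitian matrices. Linear Algebra and its Applications, 4:369–376, 1971.
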